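# Collective quantum detector tomography at the Heisenberg limit: algorithm design, optimality, and the role of a reference system

Claude

*Autonomous unpublished manuscript*

**Abstract**—Collective quantum detector tomography feeds an entangled probe into several copies of an unknown detector. Existing algorithms guarantee a mean squared error (MSE) of order $1/N$ after $N$ calls, which is also the rate of unentangled probes. Here we determine the optimal performance for projective detectors on $\mathbb C^d$ whose projectors have rank $r$. We design an adaptive algorithm that uses neither an ancilla nor post-measurement states and reaches diamond distance $\varepsilon$ with $O(d^2r\log(2r)+d^2\sqrt r/\varepsilon)$ calls. For von Neumann measurements this is $O(d^2/\varepsilon)$, which is optimal among all quantum protocols. For higher rank, we prove that the factor $\sqrt r$ is necessary at high accuracy, even for arbitrarily entangled and adaptively chosen probes. The minimax MSE of collective tomography is therefore $\Theta(d^5r/N^2)$ for large $N$. A reference system removes the factor $\sqrt r$ and gives complexity $\Theta(d^2/\varepsilon)$ at every rank. Finally, for arbitrary detectors in fixed dimension, we show that the optimal MSE has order $u/N+1/N^2$, where the unsharpness $u$ vanishes exactly for projective detectors.

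## I. Introduction

Quantum detector tomography (QDT) reconstructs a measurement device from its response to known probe states. Established methods include maximum likelihood [1], convex optimization [2] and two-stage estimation [3]. With non-adaptive individual probes, learning an arbitrary $L$-outcome detector to worst-case error $\varepsilon$ takes $\Theta((d^3+d^2L)/\varepsilon^2)$ calls [4].

Xiao *et al.* [5] extended collective tomography from states to detectors and processes. In their scheme for identical detectors (I-QDT), each subsystem of an entangled probe enters a copy of the detector, and only the outcome labels are recorded. They proved the MSE scaling $O(1/N)$, and their treatment of projective measurements has the same scaling. This leaves open how much collective probes can gain in reconstructing a detector.

There are partial answers. Das *et al.* [6] derived Cramér–Rao bounds for detectors and gave examples in which entangled probes help. Aziz, Smerzi and Wang [7] showed that the Fisher information of one parameter of a nearly sharp qubit detector can grow as $N^2$. They also showed that, for binary qubit detectors, entanglement suppresses projection noise but not intrinsic detector noise, and they left higher dimensions and complete tomography open. For storing a von Neumann measurement in a quantum memory and retrieving it [8], the optimal infidelity is $\Theta(1/N^2)$ in fixed dimension [9]. That task does not require a classical description of the detector.

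For processes, Heisenberg scaling is well understood. A unitary can be learned in diamond distance with $\Theta(d^2/\varepsilon)$ sequential calls [10], and He, Li and Yang [11] achieved this with parallel calls. A channel of Kraus rank $k$ can be learned with $O(kd_{\rm in}d_{\rm out}/\varepsilon^2)$ calls [12], [13], which is optimal over all such channels when $kd_{\rm out}\ge2d_{\rm in}$ [13]. A projective detector has $k=d$ and $d_{\rm out}=L\ge 2$, so this bound gives only $O(d^2L/\varepsilon^2)$. The sequential method of [10] also does not apply directly, because a detector destroys its input.

Our contributions are the following (see Table I).

1. We construct an I-QDT algorithm with Heisenberg scaling for projective detectors. For rank one, it matches the cost of learning a unitary with full quantum access.
2. We prove that its dependence on dimension, rank and accuracy is optimal for I-QDT as $\varepsilon\to0$. The proof places no restriction on the probes or on adaptivity between them.
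3. We show that general protocols need $\Theta(d^2/\varepsilon)$ calls at every rank. At high accuracy, a reference system is thus worth a factor $\Theta(\sqrt r)$.
4. We remove the projectivity assumption in fixed dimension and identify unsharpness as the only obstruction to the MSE scaling $1/N^2$.

**Table I.** Optimal number of calls for projective detectors of rank $r$. The constant $\varepsilon_0$ and the constants in $\Theta$ are absolute.

| Protocol | Rank | Calls | Range |
|---|---|---|---|
| Collective | $r=1$ | $\Theta(d^2/\varepsilon)$ | $\varepsilon\le\varepsilon_0$ |
| Collective | any $r$ | $\Theta(d^2\sqrt r/\varepsilon)$ | $\varepsilon\le\varepsilon_1(L,r)$ |
| General | any $r$ | $\Theta(d^2/\varepsilon)$ | $\varepsilon\le\varepsilon_0$ |

Section II formulates the problem. Section III gives the algorithm and its error analysis, and Section IV proves optimality. Section V treats non-projective detectors and examples. Section VI concludes.

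*Notation:* The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $z^*$ is the complex conjugate. The matrix units are $e_{ab}$. On $n$ subsystems, $Y^{(i)}$ is $Y$ acting on subsystem $i$, and $\operatorname{Tr}_i$ is the partial trace over that subsystem. We write $\Gamma(Y)=\sum_iY^{(i)}$ and $\bar Y=\Gamma(Y)/n$. Relative entropy, with natural logarithms, is $D(\cdot\|\cdot)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between lines.

## II. Problem formulation

### A. Preliminary knowledge

A detector on $\mathbb C^d$ is a family $P=\{P_l\}_{l=1}^L$ of positive matrices with $\sum_lP_l=I$, where $L\ge2$. A call consumes one system and returns only a label $l$. The *unsharpness*

$$u(P)=\sum_l\operatorname{Tr}P_l(I-P_l)$$

vanishes exactly when $P$ is projective.

Let $d=Lr$. Split $\{1,\dots,d\}$ into sets $\mathcal I_1,\dots,\mathcal I_L$ of size $r$, with coordinate projectors $\Pi_l$, and write $l(a)=l$ for $a\in\mathcal I_l$. Define

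$$P^U=\{U^\dagger\Pi_lU\}_l,\qquad \mathcal V_{L,r}=\{P^U:U\text{ unitary}\},\qquad X^\circ=X-\sum_l\Pi_lX\Pi_l .$$

Note that $\|X^\circ\|\le2\|X\|$. For $x\in\{1,\dots,L\}^n$, the projector $\Pi_x=\bigotimes_i\Pi_{x_i}$ has range $\mathcal H_x\cong(\mathbb C^r)^{\otimes n}$. An operator commuting with every $\Pi_x$ is called *block diagonal*.

Let $\Delta_\diamond$ be the diamond distance between detectors, viewed as channels with classical output. Also set

$$\Delta_F(P,Q)^2=\frac1d\sum_l\|P_l-Q_l\|_F^2,\qquad \Delta_U(P,Q)=\min\{\|W-I\|:P_l=W^\dagger Q_lW\ \forall l\},$$

where $W$ is unitary. The MSE is $d\,\mathbb E\Delta_F^2$, and $\Delta_U$ is a metric on $\mathcal V_{L,r}$. We have

$$\Delta_F\le\Delta_\diamond\le2\Delta_U .\tag{1}$$

For the first inequality, average $\|\sum_ls_l(P_l-Q_l)\|_F^2\le d\Delta_\diamond^2$ over random signs $s_l$. The second follows from contractivity of the diamond norm.

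### B. Collective and general protocols

A *collective protocol* proceeds in rounds. Using earlier labels and private randomness, it chooses an integer $n$ and any state on $(\mathbb C^d)^{\otimes n}$. It sends each subsystem to a copy of the detector and records the $n$ labels. This is the $n$-copy I-QDT scheme of [5] with adaptivity.

A *general protocol* is any quantum circuit with calls to the detector. In particular, it may retain a reference system and measure it in a way that depends on the labels. In both models, every run makes at most $N$ calls.

**Problem 1.** Determine $N_{\rm col}(\varepsilon)$ and $N_{\rm gen}(\varepsilon)$, the least $N$ for which a collective or general protocol, respectively, achieves $\Delta_\diamond(\hat P,P)\le\varepsilon$ with probability at least $2/3$ for every $P\in\mathcal V_{L,r}$.

Our lower bounds are proved for the weaker requirement $\Delta_F\le\varepsilon$. By (1), the results hold in both distances.

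## III. Adaptive collective algorithm

### A. Algorithm design

*1) Rounding.* We convert matrix estimates into projective detectors by polar decomposition.

**Lemma 1.** Let $P\in\mathcal V_{L,r}$, and let $Q_l$ be rank-$r$ projectors with $\|Q_l-P_l\|\le\eta<1$. Choose $V_l$ with $V_l^\dagger V_l=Q_l$ and $V_lV_l^\dagger=\Pi_l$, and put $B=\sum_lV_lP_l$. If $\hat W$ is a unitary polar factor of a matrix $\hat B$, then

$$\Delta_U(P^{\hat W},P)\le2(\|\hat B-B\|+\eta^2).$$

*Proof.* The matrix $H^2=BB^\dagger=\sum_lV_lP_lV_l^\dagger$ is block diagonal. Since $\|(I-P_l)Q_l\|\le\eta$, we have $0\le I-H^2\le\eta^2$. The unitary $W=H^{-1}B$ satisfies $\Pi_lW=WP_l$, so $P=P^W$. Moreover $\|B-W\|\le\eta^2$. A polar factor is a nearest unitary in operator norm, so $\|\hat W-W\|\le2\|\hat B-W\|$. ∎

*2) Individual probes.* Send a Haar-random unit vector $\phi$, observe the label $x$, and put $Y=d((d+1)\phi\phi^\dagger-I)$, as in [4]. Then

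$$\mathbb E[1_{x=l}Y]=P_l,\qquad \mathbb E[1_{x=l}|v^\dagger Yw|^2]\le Cdr\|v\|^2\|w\|^2 .\tag{2}$$

The inequality follows by expanding $P_l$ in $r$ eigenvectors and applying Hölder's inequality with $\mathbb E|v^\dagger\phi|^6\le6\|v\|^6/d^3$.

*3) Collective probes.* Fix an integer $m\ge1$ and let $\mu=m-\frac12$. Draw $z$ uniformly from $\{\pm1,\pm\mathrm i\}^d$ and set $\phi_l=\Pi_lz/\sqrt r$. Regard $\phi_1,\dots,\phi_L$ as bosonic modes, and consider

$$\Psi=\bigotimes_{l=1}^L\frac{|m-1\rangle+|m\rangle}{\sqrt2}.\tag{3}$$

Here an occupation vector denotes the normalized symmetric state with the given number of subsystems in each $\phi_l$. Such nearly number-definite states are familiar from two-mode interferometry [14].

To prepare the probe, sample the total number $n\le Lm$ from its distribution in $\Psi$ and prepare the corresponding normalized component. Let $n_l$ count the occurrences of label $l$. The counts commute with the total number, so their law can be computed directly from $\Psi$. Define the random matrix

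$$X_{ab}=\frac{4r}{m}\,(n_{l(a)}-\mu)\,z_az_b^* .\tag{4}$$

*4) Schedule.* We halve the error at each stage and use geometrically varying failure probabilities, as in [10]. Means of random matrices are estimated in operator norm by Lemma 7 in the Appendix.

**Algorithm 1 (collective tomography of a projective detector).** Put $\eta_k=2^{-k-4}$. Let $k_*$ be the least integer with $\eta_{k_*}\le\varepsilon/60$, and put $\delta_k=8^{k-k_*-1}$.

- **Step 1.** Use (2) to estimate every $P_l$ within $1/100$, with total failure probability $\delta_0/2$. Let $Q_l$ project onto the top $r$ eigenvectors of the Hermitian part of the estimate. Choose $V_l$ as in Lemma 1.
- **Step 2.** With fresh individual probes, estimate $B=\mathbb E[V_xY]$ within $1/100$, with failure probability $\delta_0/2$. Let $\hat U$ be a polar factor of the estimate.
- **Step 3.** For $k=1,\dots,k_*$, put $\eta=\eta_{k-1}$ and $m=\lceil\max(r,\sqrt r/\eta)\rceil$.
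  - Use the probes (3), with $\hat U^\dagger$ applied to each subsystem, to estimate $\mathbb EX$ within $\eta/16$, with failure probability $\delta_k$. Call the estimate $\hat X$.
  - Set $\hat A=\hat X^\circ$ if $\|\hat X^\circ\|\le3\eta$, and $\hat A=0$ otherwise.
  - Replace $\hat U$ by $\hat W\hat U$, where $\hat W$ is a polar factor of $I+\hat A$.
- **Step 4.** Output $\hat P=P^{\hat U}$.

### B. Error analysis

The rotation in Step 3 allows us to assume that the current estimate is $\{\Pi_l\}$. Suppose that $P=P^U$ with $\|U-I\|\le\eta\le1/16$. Put $E_l=P_l-\Pi_l$ and $B=\sum_l\Pi_lP_l$. Then

$$\|E_l\|\le\eta,\quad\|E_l\|_F^2\le2r\eta^2,\quad\|B-B^\circ-I\|\le\eta^2,\quad\|B^\circ\|\le2\eta+\eta^2.\tag{5}$$

Indeed, $\|E_l\|=\|[U,\Pi_l]\|\le\eta$, and $E_l$ has rank at most $2r$. The third bound follows from $B-B^\circ=BB^\dagger$ and the proof of Lemma 1. The last follows because $B=(U-U^\circ)^\dagger U$ is within $2\eta$ of $I$.

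**Lemma 2.** In this setting, $(\mathbb EX)^\circ=B^\circ$. If $m\ge\max(r,\sqrt r/\eta)$, then $\mathbb E|v^\dagger Xw|^2\le Cr\eta^2$ for all unit vectors $v,w$.

*Proof.* The counts are the joint outcomes of the commuting operators $\Gamma(P_l)$. Let $a_l$ annihilate the mode $\phi_l$. In the state $\Psi$,

$$\langle a_l\rangle=\sqrt m/2,\qquad\langle a_j^\dagger a_k\rangle=m/4+(\mu-m/4)\delta_{jk}.\tag{6}$$

Hence

$$\mathbb E[n_l\mid z]=\frac m{4r}z^\dagger P_lz+\frac{\mu-m/4}{r}z^\dagger(P_l-P_l^\circ)z .$$

Monomials in $z$ are characters of $\mathbb Z_4^d$, and distinct characters are orthonormal. For $l(a)\ne l(b)$, this gives $\mathbb EX_{ab}=(P_{l(a)})_{ab}=B_{ab}$.

For the second claim, put $c_l=v^\dagger\Pi_lz$ and $E=\sum_lc_lE_l$. Then

$$\mathbb E[|v^\dagger Xw|^2\mid z]=\frac{16r^2}{m^2}|z^\dagger w|^2g(z),\qquad g(z)=\Big\|\sum_lc_l(\Gamma(P_l)-\mu)\Psi\Big\|^2.$$

Let $K_{jk}=\phi_j^\dagger E\phi_k$, and let $\xi_k$ be the component of $E\phi_k$ orthogonal to all the $\phi_j$. The vector defining $g$ is

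$$\sum_l(c_l+K_{ll})(a_l^\dagger a_l-\mu)\Psi+\mu(\operatorname{Tr}K)\Psi+\sum_{j\ne k}K_{jk}a_j^\dagger a_k\Psi+\sum_ka^\dagger(\xi_k)a_k\Psi .$$

The first term has squared norm $\frac14\sum_l|c_l+K_{ll}|^2$, and $|K_{ll}|\le\|E\phi_l\|$. In the second, $\operatorname{Tr}K=z^\dagger(E-E^\circ)z/r$. By (6), the fourth has squared norm at most $m(\|E\sum_k\phi_k\|^2+\sum_k\|E\phi_k\|^2)$.

For the third term, write $a_k=\sqrt m/2+b_k$. The $b_k$ have mean zero and act on different factors of a product state. Thus the vectors $b_k\Psi$ are mutually orthogonal, and so are the vectors $b_k^\dagger\Psi$. All have squared norm at most $2m$. The vectors $b_j^\dagger b_k\Psi$ are orthogonal for distinct pairs $\{j,k\}$. If $K'$ is the off-diagonal part of $K$ and $\mathbf 1$ is the all-ones vector, the squared norm of the third term is therefore at most

$$Cm^2\big(|\mathbf1^TK'\mathbf1|^2+\|K'\mathbf1\|^2+\|\mathbf1^TK'\|^2+\|K'\|_F^2\big).$$

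Let $s,s'\in\{\pm1\}^L$ be independent, each equal to $\mathbf1$ with probability $1/2$ and uniform otherwise. Put $\Sigma=\sum_ls_l\Pi_l$ and $\Sigma'=\sum_ls'_l\Pi_l$. Since $s^TK's'=z^\dagger\Sigma E^\circ\Sigma'z/r$, the four estimates give

$$g(z)\le C\,\mathbb E_{s,s'}\Big[\sum_l|c_l|^2+\frac mr\|E\Sigma z\|^2+\frac{m^2}{r^2}\big(|z^\dagger\Sigma E^\circ\Sigma'z|^2+|z^\dagger(E-E^\circ)z|^2\big)\Big].\tag{7}$$

We average over $z$ with the signs fixed. First, $\mathbb E\sum_l|c_l|^2=1$. Next,

$$E\Sigma z=\sum_{j,b}v_j^*z_jz_b\,E_{l(j)}\Sigma e_b .$$

Each character occurs at most twice, so (5) gives $\mathbb E\|E\Sigma z\|^2\le4r\eta^2$.

The last two quantities in (7) have the form $\sum_lc_lz^\dagger F_lz$, with $F_l=\Sigma E_l^\circ\Sigma'$ or $F_l=E_l-E_l^\circ$. In both cases $\operatorname{Tr}F_l=0$ and $\|F_l\|_F^2\le2r\eta^2$. The matrix $\tilde F=\sum_l\Pi_lF_l$ is $\Sigma B^\circ\Sigma'$ or $B-B^\circ-I$, so $\|\tilde F\|\le3\eta$. Because the traces vanish,

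$$\sum_lc_lz^\dagger F_lz=\sum_j\sum_{a\ne b}v_j^*(F_{l(j)})_{ab}\,z_jz_a^*z_b .$$

The terms with $a=j$ sum to $v^\dagger(\tilde F-\operatorname{diag}\tilde F)z$, whose mean square is at most $36\eta^2$. Among the other terms, each character occurs at most twice, so their sum has mean square at most $4r\eta^2$.

The right side of (7) thus has mean at most $C(1+m\eta^2+m^2\eta^2/r)$. It is a nonnegative combination of squared moduli of polynomials $f$ of degree at most three in $z,z^*$. Each $z_j$ is a linear function of two independent signs. Bonami's inequality $\|f\|_4\le3^{(\deg f)/2}\|f\|_2$ [15, Thm. 9.21] and Cauchy–Schwarz therefore give $\mathbb E|f|^2|z^\dagger w|^2\le81\,\mathbb E|f|^2$. Consequently

$$\mathbb E|v^\dagger Xw|^2\le C\Big(\frac{r^2}{m^2}+\frac{r^2\eta^2}{m}+r\eta^2\Big)\le Cr\eta^2.\qquad∎$$

**Theorem 1.** For $0<\varepsilon\le1$ and every $P\in\mathcal V_{L,r}$, Algorithm 1 achieves $\mathbb E\Delta_\diamond(\hat P,P)^2\le\varepsilon^2/3$ with at most

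$$C\big(d^2r\log(2r)+d^2\sqrt r/\varepsilon\big)$$

calls. In particular, this bounds $N_{\rm col}(\varepsilon)$, and the MSE is at most $Cd^5r/N^2$ for $N\ge Cd^2r\log(2r)$.

*Proof.*

*1) Error in Steps 1 and 2.* If Step 1 succeeds, Weyl's inequality gives $\|Q_l-P_l\|\le1/50$. If Step 2 also succeeds, Lemma 1 gives $\Delta_U\le\eta_0$. By (2) and $\sum_l\|V_l^\dagger v\|^2=\|v\|^2$, Lemma 7 applies to both steps with $\sigma^2=Cdr$. They use at most $Cdr(d+k_*)$ calls.

*2) Error in Step 3.* Suppose that a stage starts with $\Delta_U\le\eta$ and its mean estimate succeeds. Then $\|\hat X^\circ-B^\circ\|\le\eta/8$, so $\hat A=\hat X^\circ$ by (5). Lemma 1, with $V_l=\Pi_l$ and $\hat B=I+\hat A$, bounds the new error by $2(\eta/8+2\eta^2)\le\eta/2$. By Lemmas 2 and 7, stage $k$ needs at most $Cr(d+k_*-k)$ probes. It therefore makes at most $Cdm(d+k_*-k)$ calls.

*3) Error in Step 4.* Whether or not it succeeds, a stage moves the estimate by at most $6\eta$ in $\Delta_U$. If the first failure occurs at stage $k\ge1$, the final error is at most $13\eta_{k-1}$. If Step 1 or 2 fails, it is at most $2=32\eta_0$. Hence

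$$\mathbb E\Delta_U^2\le\eta_{k_*}^2+\sum_{k=0}^{k_*}\delta_k(32\eta_k)^2\le257\eta_{k_*}^2 ,$$

and (1) gives the stated accuracy.

*4) Number of calls.* The stages with $\sqrt r/\eta\ge r$ have geometrically increasing $m$ and together cost at most $Cd^2\sqrt r/\varepsilon$. There are $O(\log(2r))$ other stages, including initialization, each costing at most $Cdr(d+k_*)$. Finally, $drk_*\log(2r)\le Cd^2\sqrt r/\varepsilon$. ∎

## IV. Optimality and the role of a reference system

### A. Reduction to relative entropy

Let $Z$ be a standard Gaussian vector in the real Euclidean space of Hermitian matrices with $Z=Z^\circ$. This space has dimension $p=d^2-dr\ge d^2/2$, and $\mathbb E|Z_{ab}|^2=1$ when $l(a)\ne l(b)$. The standard tail bound for Gaussian matrices [16, Sec. 4.4] gives an absolute constant $C_1$ with

$$\mathbb E\|Z\|^{2d}\le(C_1\sqrt d)^{2d}.\tag{8}$$

Put $\kappa=2C_1\sqrt d$, and let $\gamma$ be the law of $Z$ conditioned on $\|Z\|\le\kappa$. This event has probability at least $1/2$.

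The next lemma bounds relative entropy by growth in a complex parameter. Related bandwidth arguments appear in phase estimation [17].

**Lemma 3.** There is a fixed probability measure $\nu$ on $[1,2]$ with the following property. Let $\Phi(w)$ be an entire vector-valued function, normalized for real $w$. For a finite measurement $\{O_y\}$, define

$$q_w(y)=\|O_y^{1/2}\Phi(w)\|^2,\qquad f(w)=\sum_{y:\,q_0(y)>0}q_0(y)\log\frac{q_w(y)}{q_0(y)} .$$

Then $f(w)\le\log\|\Phi(w)\|^2$, and

$$\mathbb E_{t\sim\nu}D(q_0\|q_t)\le C\sup_{|w|=2}\,[f(w)+f(w^*)].$$

*Proof.* The first claim is Jensen's inequality. The logarithm of the norm of a holomorphic vector is subharmonic, so $f$ is subharmonic. Also $f(0)=0$, and $f(t)=-D(q_0\|q_t)$ for real $t$.

Let $\omega$ be the harmonic measure, seen from $0$, of the slit disc $\{|w|<2\}\setminus[1,2)$ [18, Ch. 4]. It is invariant under conjugation and gives positive mass to both the slit and the circle. Subharmonicity gives $0\le\int f\,d\omega$. Take $\nu$ to be the normalized restriction of $\omega$ to the slit, and move that part of the integral to the left side. ∎

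**Lemma 4.** There are absolute constants $\Lambda,\varepsilon_0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $\theta=\Lambda\varepsilon/\sqrt d$. Let $U$ be Haar distributed, with $Z\sim\gamma$ and $t\sim\nu$, all independent. Suppose that an experiment on $P^U$ has finite-valued data with law $\mathbb P_U$. If some function of the data is within $\varepsilon$ of $P^U$ in $\Delta_F$ with probability at least $2/3$, averaged over $U$, then

$$\mathbb E\,D(\mathbb P_U\|\mathbb P_{e^{\mathrm it\theta Z}U})\ge d^2 .$$

*Proof.* The unitary $U'=e^{\mathrm it\theta Z}U$ is independent of $(t,Z)$. Generate the data from $U'$ instead of $U$, and condition on $U'$, $t$ and the data. Then $Z$ still has law $\gamma$.

Suppose that two values $Z,Z'$ both put $P^U$ within $\varepsilon$ of the estimate. Put $s=t\theta$ and $M=e^{-\mathrm isZ}e^{\mathrm isZ'}$. Then

$$2\|M^\circ\|_F^2=\sum_l\|[\Pi_l,M]\|_F^2\le4d\varepsilon^2 .$$

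On the other hand, $M-I=\mathrm i\int_0^se^{-\mathrm ihZ}(Z'-Z)e^{\mathrm ihZ'}dh$ gives

$$\|M-I-\mathrm is(Z'-Z)\|_F\le s^2\kappa\|Z'-Z\|_F .$$

Choose $\varepsilon_0$ so that $2\theta\kappa\le1/2$. It follows that $\|Z'-Z\|_F\le3d/\Lambda$.

A ball of radius $\rho$ has standard Gaussian measure at most $(e\rho^2/p)^{p/2}$. For a large absolute $\Lambda$, the success probability with data from $U'$ is therefore at most $2(18e/\Lambda^2)^{d^2/4}\le e^{-3d^2}$. Apply data processing to the success event. The expected relative entropy is at least $\frac23\cdot3d^2-\log2\ge d^2$. ∎

### B. General protocols

**Theorem 2.** For $\varepsilon$ below an absolute constant,

$$c\,d^2/\varepsilon\le N_{\rm gen}(\varepsilon)\le8\pi d^2/\varepsilon .$$

Together with Theorem 1, this gives $N_{\rm col}(\varepsilon)=\Theta(d^2/\varepsilon)$ for $r=1$.

*Proof.*

*1) Lower bound.* Round the output to a finite $\varepsilon$-net of $\mathcal V_{L,r}$, which at most triples the error. Purify the protocol, implementing each call as $U$ followed by the fixed measurement $\{\Pi_l\}$. Replacing $U$ by $e^{\mathrm iw\theta Z}U$ gives an entire final vector with $\|\Phi(w)\|\le e^{N\theta\kappa|w|}$. Lemmas 3 and 4 yield $d^2\le CN\theta\kappa\le CN\varepsilon$.

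*2) Upper bound.* We use [11, Thm. 1.1]: for $0<\varepsilon<2$, a single round of at most $8\pi d^2/\varepsilon$ parallel calls to a unitary yields a unitary estimate within diamond distance $\varepsilon$, with probability at least $2/3$.

Let $W$ be Haar distributed in the group $\mathrm U(r)^L$ of block-diagonal unitaries. We show that $n$ calls to $P^U$ reproduce the output law of any $n$-call parallel protocol run on $WU$, averaged over $W$. This suffices, because $P^{WU}=P^U$ and a final measurement contracts diamond distance. The argument adapts the local-test method of [19] to classical outputs.

Purify the input, apply a uniform superposition of permutations to it, and store the permutation in the reference $\mathcal R$. The final measurement can undo this permutation. The symmetric group now acts on $\mathcal R$, and the output vector $\Phi$ for the unitary $U$ is invariant under the joint action on the outputs and $\mathcal R$. Averaging over $W$ replaces the final measurement by operators $O_y$ that commute with $W^{\otimes n}$.

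Let $[x]$ be the set of rearrangements of $x$, let $\mathfrak S_x$ be its stabilizer, and put $\Pi_{[x]}=\sum_{x'\in[x]}\Pi_{x'}$. The $O_y$ commute with $\Pi_{[x]}$. Summing the joint action over coset representatives defines an isometry $J_x=|[x]|^{-1/2}\sum_\pi\pi$ on $\mathcal H_x\otimes\mathcal R$. It intertwines $W^{\otimes n}$ and satisfies $\Pi_{[x]}\Phi=|[x]|^{1/2}J_x\Pi_x\Phi$. Thus

$$\langle\Phi|O_y|\Phi\rangle=\sum_x\langle\Pi_x\Phi|J_x^\dagger O_yJ_x|\Pi_x\Phi\rangle .$$

Schur–Weyl duality, applied to each label, gives $\mathcal H_x=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$ under $\mathrm U(r)^L\times\mathfrak S_x$. Hence $J_x^\dagger O_yJ_x=\bigoplus_\lambda I_{\mathcal Q_\lambda}\otimes O_{y,\lambda}$. Write the corresponding isotypic parts of $\mathcal R$ as $\mathcal P_\lambda^*\otimes\mathcal R_\lambda$. The vector $\Pi_x\Phi$ is $\mathfrak S_x$-invariant, so

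$$\Pi_x\Phi=\sum_\lambda\Omega_\lambda\otimes\chi_\lambda ,$$

where $\Omega_\lambda\in\mathcal P_\lambda\otimes\mathcal P_\lambda^*$ is the invariant unit vector and $\chi_\lambda\in\mathcal Q_\lambda\otimes\mathcal R_\lambda$. In this vector, $J_x^\dagger O_yJ_x$ has the same expectation as

$$\bigoplus_\lambda I_{\mathcal P_\lambda^*}\otimes\langle\Omega_\lambda|O_{y,\lambda}|\Omega_\lambda\rangle .$$

Completed arbitrarily on the unused part of $\mathcal R$, these operators form a measurement on $\mathcal R$ alone. Perform it after the detectors return $x$. ∎

### C. Collective protocols

The preceding lower bound used $\|\bar Z\|\le C\sqrt d$. A subsystem confined to one vector in each of the $L$ blocks would see only an $L\times L$ compression of $Z$, of norm about $\sqrt L$. The next lemma shows that every large entangled probe obeys the same limitation when only labels are observed.

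**Lemma 5.** There is a constant $G_{\max}$, depending only on $L$ and $r$, with the following property. For every $\zeta>0$ there is $n_0=n_0(L,r,\zeta)$ such that, for $n\ge n_0$ and every unit vector $\psi\in(\mathbb C^d)^{\otimes n}$, there are block-diagonal Hermitian operators $G(Z)$, continuous in $Z$, satisfying:

- (a) $\pm\bar Z\le G(Z)\le G_{\max}$ whenever $\|Z\|\le\kappa$;
- (b) $\|[G(Z),\bar Z]\|\le\zeta$ whenever $\|Z\|\le\kappa$;
- (c) $\mathbb E_{Z\sim\gamma}\langle\psi|G(Z)|\psi\rangle\le C\sqrt L$.

*Proof.*

*1) An almost commuting cutoff.* We construct an analogue of a quasicentral approximate unit [20]. Let $R$ project onto the span of the vectors $\Pi_x\psi$, and define

$$\mathcal N(Y)=\frac1{nd}\sum_iI^{(i)}\otimes\operatorname{Tr}_iY,\qquad M=\sum_{k\ge0}2^{-k-1}\mathcal N^k(R).$$

The map $\mathcal N$ is positive and unital, and it preserves block diagonality. Each block trace of $\mathcal N(Y)$ is an average of block traces of $Y$. Hence $M$ is block diagonal, and its blocks satisfy $\operatorname{Tr}M_x\le1$. Also

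$$R/2\le M\le I,\qquad\mathcal N(M)\le2M .$$

The operator $M$ is invertible because $\mathcal N^n(R)>0$.

For any orthonormal matrix basis $\{Y_a\}$, we have $\sum_aY_a^{(i)}MY_a^{(i)\dagger}=I^{(i)}\otimes\operatorname{Tr}_iM$. Choose a basis containing $Z/\|Z\|_F$. By convexity of $Y\mapsto YMY^\dagger$, for $\|Z\|\le\kappa$,

$$\bar ZM\bar Z\le\frac1n\sum_iZ^{(i)}MZ^{(i)}\le d\|Z\|_F^2\,\mathcal N(M)\le2d^2\kappa^2M .$$

Thus $\|M^w\bar ZM^{-w}\|\le\sqrt2d\kappa$ on the lines $\operatorname{Re}w=\pm\frac12$. By the three-lines theorem, the bound holds between them.

Let $0<\beta\le\min(1/2,\kappa^{-2})$ and $S=M^\beta$. The Schwarz lemma on the disc of radius $1/2$ gives $\|S\bar ZS^{-1}-\bar Z\|\le6d\kappa\beta$. Operator monotonicity gives $S\ge2^{-\beta}R$. Since $S\le I$ and $R\psi=\psi$,

$$\|[S,\bar Z]\|\le6d\kappa\beta,\qquad\langle\psi|I-S|\psi\rangle\le\beta .\tag{9}$$

*2) Removing exceptional subsystems.* Let $\Theta_x$ project onto the eigenvectors of $M_x$ with eigenvalue above $(2r)^{-1/(2\beta)}$. Its rank is at most $(2r)^{1/(2\beta)}$, and $S_x^2\le\Theta_x+1/(2r)$. By Lemma 8 in the Appendix, for each $x$,

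$$\|\operatorname{Tr}_iS_x^2\|\le2$$

for all but $n_1$ indices $i$, where $n_1$ depends only on $r$ and $\beta$. Define

$$F_i=\sum_l\sum_{a,b\in\mathcal I_l}e_{ab}^{(i)}S^2e_{ba}^{(i)},\qquad H_i=h(F_i),\qquad h(s)=\sqrt{2/\max(s,2)} .$$

These operators are block diagonal. The $x$-block of $F_i$ is $I_r^{(i)}\otimes\operatorname{Tr}_iS_x^2$. Therefore

$$0\le F_i\le r,\qquad H_iF_iH_i\le2,\qquad\frac1n\sum_i(I-H_i)^2\le\frac{n_1}{n}.\tag{10}$$

Put $T_i(Y)=SH_iY^{(i)}H_iS$. For any labels $l,k$,

$$\sum_{a\in\mathcal I_l,\ b\in\mathcal I_k}T_i(e_{ab})T_i(e_{ab})^\dagger\le2 .\tag{11}$$

To see this, consider $\sum_{a,b}e_{ab}^{(i)}H_iS^2H_ie_{ba}^{(i)}$. Its blocks vanish unless $x_i=l$. Each remaining block equals the block of $H_iF_iH_i$ obtained by changing $x_i$ to $k$. Now use (10) and $\|SH_i\|\le1$.

*3) A moment bound.* We combine the pairing estimate of [21] with a comparison to a scalar random matrix, in the spirit of [22]. For the unconditioned Gaussian $Z$, expand

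$$\mathbb E\,\Pi_l^{(i)}T_i(Z)^{2L}\Pi_l^{(i)}$$

by Wick's formula. The terms are indexed by closed walks of length $2L$ on the labels, starting at $l$ and changing label at each step, together with pairings that match each step to a reversed step. Each pair contributes $T_i(e_{ab})$ at its left position and $T_i(e_{ab})^\dagger$ at its right position, summed over $a,b$.

Give each pair its own auxiliary index space. Its right factor becomes the column operator $\chi\mapsto\sum_{a,b}T_i(e_{ab})^\dagger\chi\otimes|a,b\rangle$, and its left factor becomes the adjoint row operator. By (11), both have norm at most $\sqrt2$. Each Wick term is a product of $2L$ such operators tensored with identities, so its norm is at most $2^L$.

The number of terms is $\mathbb E(Z_1^{2L})_{ll}$, where $Z_1$ is the $L\times L$ version of $Z$ with $r=1$. By (8),

$$\big\|\mathbb E\,\Pi_l^{(i)}T_i(Z)^{2L}\Pi_l^{(i)}\big\|\le2^L(C_1\sqrt L)^{2L}.\tag{12}$$

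Set $\lambda=2C_1\sqrt L$ and

$$G_i=\lambda+L\lambda^{1-2L}\sum_l\Pi_l^{(i)}T_i(Z)^{2L}\Pi_l^{(i)} .$$

Since $T_i(Z)$ changes only the label $x_i$, the operator $G_i$ is block diagonal. We have $|s|\le\lambda+\lambda^{1-2L}s^{2L}$ for real $s$, and $Y\le L\sum_l\Pi_l^{(i)}Y\Pi_l^{(i)}$ for $Y\ge0$. Hence $\pm T_i(Z)\le G_i$. By (12), $\mathbb EG_i\le2\lambda$, and therefore $\mathbb E_\gamma G_i\le4\lambda$.

*4) Assembly.* For a unit vector $\chi$,

$$|\langle\chi|\bar Z-S\bar ZS|\chi\rangle|\le2\kappa\|(I-S)\chi\|\le1+\kappa^2\langle\chi|I-S|\chi\rangle .$$

In the same way, (10) and Cauchy–Schwarz give

$$\Big\|\bar Z-\frac1n\sum_iH_iZ^{(i)}H_i\Big\|\le2\kappa\sqrt{n_1/n},$$

which is at most $1$ for large $n$. Thus

$$G=2+\kappa^2(I-S)+\frac1n\sum_iG_i$$

satisfies (a), with $G_{\max}=2+\kappa^2+\lambda+L\lambda^{1-2L}\kappa^{2L}$. By (9), its expectation in (c) is at most $3+4\lambda$.

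For (b), use (9) and $\|[Y^{(i)},\bar Z]\|\le2\kappa\|Y\|/n$. The operator $F_i$ is a fixed polynomial in $S$ and operators on subsystem $i$. The function $h$ is a uniform limit of polynomials on $[0,r]$. The operator $G_i$ is a fixed polynomial in $S$, $H_i$ and operators on subsystem $i$. The Leibniz rule therefore shows that $\|[G,\bar Z]\|\to0$ as $\beta+1/n\to0$, uniformly in $\psi$ and $\|Z\|\le\kappa$. Choose $\beta$ first, which fixes $n_1$, and then choose $n_0$. ∎

**Lemma 6.** There is $\theta_0=\theta_0(L,r)>0$ such that the following holds whenever $\theta\le\theta_0$ and $n\theta\le d^2$. For every unit vector $\psi$, the distributions $p_t(x)=\|\Pi_xe^{\mathrm it\theta\Gamma(Z)}\psi\|^2$ satisfy

$$\mathbb E_{t\sim\nu,\,Z\sim\gamma}D(p_0\|p_t)\le C\sqrt L\,n\theta .$$

*Proof.* Put $\tau=n\theta$ and $\Phi(w)=e^{\mathrm iw\tau\bar Z}\psi$. Apply Lemma 5 with $\zeta=e^{-2d^2G_{\max}}/(2d^2)$.

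Suppose that $n\ge n_0$, and fix $Z$. Since $G$ is block diagonal, its eigenvalue $g$ can be measured together with $x$. This refinement can only increase relative entropy, so we apply Lemma 3 to the joint measurement. For $|w|=2$, put $s=\tau|\operatorname{Im}w|\le2d^2$. Insert the weight $e^{-2sg}$ inside the logarithm defining $f$. Jensen's inequality gives

$$f(w)\le2s\langle\psi|G|\psi\rangle+\log\|e^{-sG}\Phi(w)\|^2 .$$

The operator $Y(s)=e^{-sG}e^{\pm s\bar Z}$ solves

$$Y'(s)=(-G\pm e^{-sG}\bar Ze^{sG})Y(s).$$

By (a) and (b), $\|e^{-sG}\bar Ze^{sG}-\bar Z\|\le s\zeta e^{sG_{\max}}\le1$. Since $-G\pm\bar Z\le0$, the Hermitian part of the generator is at most $I$. Hence $\|Y(s)\|\le e^s$, and

$$f(w)\le4\tau(\langle\psi|G|\psi\rangle+1).$$

Lemma 3 and (c) prove the claim.

If $n<n_0$, apply Lemma 3 to the measurement of $x$ alone. Hoeffding's lemma gives, for $|w|=2$,

$$f(w)\le\log\langle\psi|e^{-2\tau(\operatorname{Im}w)\bar Z}|\psi\rangle\le-2\tau(\operatorname{Im}w)\langle\psi|\bar Z|\psi\rangle+8\tau^2\kappa^2 .$$

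Thus $f(w)+f(w^*)\le16\tau^2\kappa^2\le\tau$ if we take $\theta_0=1/(16\kappa^2n_0)$. ∎

**Theorem 3.** There is an absolute constant $c>0$ such that, for all $L\ge2$ and $r\ge1$, there is $\varepsilon_1(L,r)>0$ with

$$N_{\rm col}(\varepsilon)\ge c\,d^2\sqrt r/\varepsilon\qquad\text{for }\varepsilon\le\varepsilon_1(L,r).$$

Consequently $N_{\rm col}(\varepsilon)=\Theta(d^2\sqrt r/\varepsilon)$ for sufficiently small $\varepsilon$. For $N\ge N_0(L,r)$, the minimax MSE of collective protocols on $\mathcal V_{L,r}$ is $\Theta(d^5r/N^2)$.

*Proof.* Treat a mixed probe as a random choice of pure probes. Fix all private randomness so that the success probability, averaged over Haar-random $U$, remains at least $2/3$. The data are now the finitely many possible label records.

Choose $\varepsilon_1\le\varepsilon_0$ so that $\theta=\Lambda\varepsilon/\sqrt d\le\theta_0$. If $N\theta>d^2$, the bound is immediate. Otherwise, every round satisfies the hypotheses of Lemma 6.

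Expand $D(\mathbb P_U\|\mathbb P_{e^{\mathrm it\theta Z}U})$ by the chain rule. The history before each round is drawn from $\mathbb P_U$ and is therefore independent of $(t,Z)$. Conditional on $U$ and this history, apply Lemma 6 with $\psi$ equal to $U^{\otimes n}$ times the chosen probe. The round sizes sum to at most $N$. With Lemma 4, this yields

$$d^2\le C\sqrt L\,N\theta=C\Lambda N\varepsilon/\sqrt r .$$

The MSE lower bound follows from Markov's inequality, and Theorem 1 supplies both upper bounds. ∎

## V. Extensions and examples

### A. Detectors of arbitrary unsharpness

We now assume nothing about $P$. In this subsection, constants may depend on $d\ge2$ and $L\ge2$. The result extends the single-parameter qubit picture of [7] to complete tomography, up to such constants.

**Theorem 4.**

(a) For every $N$, there is a collective protocol whose MSE at every detector $P$ is at most $C(u(P)/N+1/N^2)$.

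(b) For every $P$ and $N$, there is a detector $P'$ with $u(P')\le C(u(P)+1/N)$ such that every general protocol has MSE at least $c(u(P)/N+1/N^2)$ at $P$ or at $P'$.

*Proof.*

*1) Upper bound.* Write $u=u(P)$, and estimate each element $A=P_l$ separately. Suppose that we have an estimate $0\le\hat A\le I$ with error $e=\|\hat A-A\|_F$. Let $\Pi$ be a projector nearest to $\hat A$, and put $g=\|\hat A-\Pi\|_F$. Rounding the eigenvalues of $A$ moves it by at most $2u$. Hence $g\le e+2u$ and $\|A-\Pi\|\le e+g$.

One stage with $O(M)$ calls gives an unbiased estimate of $A$ in an eigenbasis of $\Pi$. For entries within the range or kernel of $\Pi$, use individual probes in those subspaces and polarization. Their probabilities of producing $l$ are within $e+g$ of $0$ or $1$. With $M$ repetitions, the variance is at most $C(e+g)/M$.

For the entry $A_{12}$ between a range vector $\phi_1$ and a kernel vector $\phi_2$, use the two-mode version of (3) on $\phi_1$ and $\omega\phi_2$, for each $\omega\in\{\pm1,\pm\mathrm i\}$. Then

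$$\mathbb En_l=\mu(A_{11}+A_{22})+\tfrac m2\operatorname{Re}(\omega A_{12}),$$

$$\mathbb E(n_l-\mu)^2=\|(\Gamma(A)-\mu)\Psi\|^2+\langle\Gamma(A-A^2)\rangle\le\big(\tfrac12+2m(e+g)\big)^2+2mu .$$

Using $\lfloor M/m\rfloor$ repetitions for each phase estimates $A_{12}$ with variance at most $C(1/m+m(e+g)^2+u)/M$.

For integers $M\ge J\ge1$, choose $m=\lceil(g+J/M)^{-1}\rceil$. Then $m\le M$ and

$$1/m\le g+J/M,\qquad m\le2M/J,\qquad mg^2\le Cg .$$

Clip the eigenvalues of the new estimate to $[0,1]$. Using $2e/M\le e^2/J+J/M^2$, we obtain

$$\mathbb E[e_{\rm new}^2\mid\text{past}]\le C'\big(u/M+J/M^2+e^2/J\big),$$

with $C'$ independent of $J$. Fix $J\ge8C'$, start from $\hat A=0$ and $M=J$, and double $M$ at each stage. Induction gives $\mathbb Ee^2\le C(u/M+1/M^2)$, at total cost $O(M)$. Finally, project the estimates onto the convex set of detectors, which does not increase the error.

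*2) Lower bound.* Among all eigenvalues of the $P_l$, choose $\lambda$ maximizing $\lambda(1-\lambda)$. Then $\lambda(1-\lambda)\ge u/(dL)$. Let $P_lv=\lambda v$ with $\|v\|=1$.

If $\lambda(1-\lambda)<1/N$, take $P'=(1-\frac1{2N})P+\frac1{2N}Q$. Here $Q$ always returns one fixed label, chosen so that $\sum_k\|P_k-Q_k\|_F^2\ge1$. The output laws of any protocol at $P$ and $P'$ differ by at most $1/2$ in total variation. The detectors have squared Frobenius distance at least $1/(4N^2)$, and $u(P')\le C/N$.

Otherwise, perturb a dilation, following the purification method of [23]. Put $V=\sum_k|k\rangle\otimes\sqrt{P_k}$ and $\Lambda_k=|k\rangle\langle k|\otimes I$. The unit vector

$$v'=(\Lambda_l-\lambda)Vv/\sqrt{\lambda(1-\lambda)}$$

is orthogonal to the range of $V$. Let $V'$ agree with $V$ on $v^\perp$, and set $V'v=(\cos s)Vv\pm(\sin s)v'$, where $s=1/(2\sqrt N)$. Define $P'_k=V'^\dagger\Lambda_kV'$. For one choice of sign,

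$$|v^\dagger(P_l'-P_l)v|\ge\sqrt{\lambda(1-\lambda)}\,\sin2s .$$

Each call changes the overlap of the two purified runs by at most $\|I-V^\dagger V'\|\le s^2/2$. The final overlap is at least $7/8$, so the total variation is again at most $1/2$. The identity $u(P)=\sum_k\|(I-VV^\dagger)\Lambda_kV\|_F^2$ shows that $\sqrt u$ is Lipschitz in $V$. Hence $u(P')\le2u+C/N$.

In both cases, the two-point testing bound makes one of the two MSEs at least a constant times $\sum_k\|P_k-P_k'\|_F^2$. This proves (b). ∎

### B. Illustrative examples

*1) Binary measurements.* For $L=2$ and $r=d/2$, collective tomography needs $\Theta(d^{5/2}/\varepsilon)$ calls at high accuracy, while general protocols need $\Theta(d^2/\varepsilon)$. An ancilla measured without knowledge of the labels is equivalent to a random choice of probe. The advantage therefore comes from choosing the measurement on the reference after the detectors have responded.

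*2) Unitary tomography by counting.* Let $F$ be the Fourier matrix. Apply Algorithm 1 with $r=1$ to the computational-basis readouts of $U$ and of $FU$, using the two-basis idea of [10]. Suppose that both estimates have error at most $\varepsilon$ in $\Delta_U$. Any unitary $\hat U$ compatible with them satisfies

$$\|\hat U-DU\|\le2\varepsilon,\qquad\|F\hat U-D'FU\|\le2\varepsilon$$

for some diagonal unitaries $D,D'$. Hence $\|FD-D'F\|\le4\varepsilon$. All entries of $F$ have equal modulus, so comparing columns gives $|D_{jj}-D_{11}|\le8\varepsilon$. Thus $\hat U$ is within $10\varepsilon$ of $U$, up to a global phase.

The probes are symmetric and the estimator uses only counts. A lossless $d$-mode interferometer can therefore be learned with $O(d^2/\varepsilon)$ photons, using one pass per photon and photon counting in two fixed bases.

## VI. Conclusion

We showed that collective probes change the rate of detector tomography from $1/N$ to $1/N^2$ exactly when the detector is projective. For projectors of rank $r$, we determined the optimal high-accuracy cost: $\Theta(d^2\sqrt r/\varepsilon)$ calls for collective protocols and $\Theta(d^2/\varepsilon)$ for general protocols. For von Neumann measurements, collective probes alone are optimal at every accuracy below an absolute constant.

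Two limitations remain. The threshold $\varepsilon_1(L,r)$ supplied by our proof is extremely small, so the collective complexity for large rank at moderate accuracy is still open. In addition, the mean estimator used in Algorithm 1 solves a linear program of size exponential in $d$. A polynomial-time estimator with the same guarantee would make the method practical in higher dimensions.

## Appendix: Auxiliary lemmas

The first lemma is a simple instance of median-of-means estimation in a general norm [24].

**Lemma 7.** Suppose that a random $d\times d$ matrix $X$ satisfies $\mathbb E|v^\dagger Xw|^2\le\sigma^2$ for all unit vectors $v,w$. For $0<\delta<1$, from $C(1+\sigma^2/\xi^2)(d+\log(1/\delta))$ independent samples one can compute $\hat X$ with $\|\hat X-\mathbb EX\|\le\xi$, with probability at least $1-\delta$.

*Proof.* Choose a $1/4$-net of the unit sphere with at most $9^{2d}$ elements. Every matrix $Y$ satisfies $\|Y\|\le2\max|\operatorname{Re}v^\dagger Yw|$, where $v,w$ range over the net.

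Split the samples into $k=\lceil8(4d\log9+\log(1/\delta))\rceil$ groups of size $\lceil64\sigma^2/\xi^2\rceil$. By Chebyshev's inequality, each group mean of $\operatorname{Re}v^\dagger Xw$ has error at most $\xi/4$ with probability at least $3/4$. By Hoeffding's inequality, the median of the group means has this accuracy except with probability $e^{-k/8}$. With probability at least $1-\delta$, all pairs in the net therefore have accurate medians.

Choose $\hat X$ minimizing the largest deviation of $\operatorname{Re}v^\dagger\hat Xw$ from these medians. Then $|\operatorname{Re}v^\dagger(\hat X-\mathbb EX)w|\le\xi/2$ on the net. ∎

The second lemma expresses monogamy of entanglement. Its main estimate is closely related to the optimal cloning bound [25].

**Lemma 8.** For all integers $r,q\ge1$, there is $n_1(r,q)$ such that every projector $\Theta$ of rank at most $q$ on $(\mathbb C^r)^{\otimes n}$ satisfies $\|\operatorname{Tr}_i\Theta\|\le3/2$ for all but $n_1(r,q)$ indices $i$.

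*Proof.* Write $\Theta=VV^\dagger$, where $V$ is a partial isometry with domain $\mathbb C^q$. Add a subsystem $0$ of dimension $r$, and put $K_i=\sum_a\langle a|_0\langle a|_i$. The operator $K_i(I\otimes V)$ times its adjoint equals $\operatorname{Tr}_i\Theta$. Hence

$$\|\operatorname{Tr}_i\Theta\|=\max_{\|v\|=1}\|K_i(I\otimes V)v\|^2,\qquad v\in\mathbb C^r\otimes\mathbb C^q .$$

We have $K_iK_i^\dagger=rI$ and $\|K_iK_j^\dagger\|=1$ for $i\ne j$. For any set of $k$ indices, the block Gram matrix therefore gives $\|\sum_iK_i^\dagger K_i\|\le r+k-1$. Thus, for a fixed unit vector $v$, fewer than $4r$ indices have $\|K_i(I\otimes V)v\|^2>5/4$.

This function of $v$ is $2r$-Lipschitz on the unit sphere. Take $n_1$ to be $4r$ times the size of a $1/(8r)$-net of that sphere. ∎
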